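\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Eps}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PR}{\mathrm{PoissonRetry}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Paying After the Fact:\\ The Composition Theorem for Accuracy-First Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
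\maketitle

\begin{abstract}
Accuracy-first algorithms report their privacy cost only after producing an answer. Ordinary private algorithms compose at a square-root rate, but the general rule for these \emph{ex-post} guarantees has been to add the costs up. Whitehouse et al.\ left open how to do better. In this work, we show that a realized cost $\eps$ is worth one observation of an exponential waiting time whose rate is either $1$ or $e^\eps$. For every adaptive interaction whose realized costs fit a prescribed budget, the privacy curve $\delta(\cdot)$ is at most $e$ times that of the corresponding waiting times. Actual interactions approach the waiting-time curve, and the constant $e$ is best possible. In particular, advanced composition holds with realized costs in place of privacy parameters. The largest cost a mechanism could have incurred contributes one extra term, which cannot be removed. We complement the theorem with $\PR$, which makes any private algorithm, including objective perturbation, accuracy-first. Over many tasks, searching for the right privacy levels then has the same leading-order privacy cost as knowing them in advance.
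\end{abstract}

\section{Introduction}
\label{sec:int}

Much of the usefulness of differential privacy \cite{DMNS} comes from composition. Algorithms with parameters $\eps_1,\eps_2,\dots$ satisfying $\sum_n\eps_n^2\le V$ are jointly $(\eps,\delta)$-private with
\begin{equation}
\label{eq:adv}
\eps=V/2+\sqrt{2V\log(1/\delta)}.
\end{equation}
This is advanced composition \cite{DRV,BS}. Its exact form is known for fixed parameters \cite{KOV,MV}, and \eqref{eq:adv} remains valid when each $\eps_n$ is chosen just before its algorithm runs \cite{WRRW}. An analyst with an accuracy target, however, often cannot tell which $\eps_n$ will suffice until \emph{after} the algorithm runs. Ligett et al.\ \cite{Ligett} introduced ex-post privacy for this purpose, letting the privacy cost depend on the output.

Whitehouse, Wu, Ramdas and Rogers \cite{BNR} added the Brownian mechanism to this framework and ended with two open problems. The first was to compose ex-post private algorithms more tightly than by summing their costs. The second was to move beyond output perturbation. Composition is now understood for the Brownian mechanism \cite{RSWR}, and for mechanisms that come with an ex-post R\'enyi guarantee \cite{Ghazi,Raisa}. For general ex-post private mechanisms, the bounds we know of are still linear in the realized costs \cite{Hartmann,RSWR,Lebensold}. So is the known conversion to R\'enyi guarantees \cite[Lemma~7]{Ghazi}. An analyst with many tasks can therefore lose far more in composition than the accuracy-first approach saves.

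\textbf{Contributions and paper outline.}
We resolve the first problem in Section~\ref{sec:comp}. In ordinary composition the extremal mechanism is randomized response. We show that for ex-post composition this role is played by the waiting times of a Poisson process. Our comparison is exact for all R\'enyi divergences of order above one, and it determines the worst-case $\delta$ within a factor $e$ at every $\eps$. As a special case, suppose no output can cost more than $c\le1$ and the \emph{realized} costs are kept to $\sum_n\eps_n^2\le V$. Then the interaction is $(\eps,\delta)$-private with
\begin{equation}
\label{eq:intro}
\eps=(1+O(c))\Big(V/2+\sqrt{2V\log(1/\delta)}+c\log(1/\delta)\Big).
\end{equation}
The last term is necessary. With no cap $c$ at all, summing the costs is optimal.

In Section~\ref{sec:bdry} we give bounds that hold at all times and need no preset budget. We also show that the cap can be dropped for pure noise reduction mechanisms, even when several are interleaved.

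In Section~\ref{sec:retry} we turn to the second problem. Ghazi et al.\ \cite{Ghazi} make arbitrary private algorithms accuracy-first by withholding rejected outputs, at about twice the cost of the accepted one. If task $i$ needs privacy level $\eps_i^*$, their costs add up to about $2\sum_i\eps_i^*$. Our mechanism $\PR$ also withholds rejected outputs, and it achieves \eqref{eq:intro} with $V=\sum_i(\eps_i^*)^2$.

The closest line of work to Section~\ref{sec:retry} is the sparse vector technique without threshold noise \cite{KMS} and its generalization, target charging \cite{CL}, recently extended to adaptive accounting \cite{ATC}. It already shows that one can pay only for selected outcomes of ordinary private algorithms. The analysis in \cite{CL} charges about $1+e^\eps$ calls per accepted output. We charge one, and give a matching privacy curve. Filters that use realized outputs are also studied in \cite{Taylor1,Taylor2}.

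Our proofs borrow two ideas from martingale concentration. Passing from a comparison of convex moments to a comparison of tails by log-concavity follows Pinelis and Bentkus \cite{Pinelis,Bentkus}. The exponential supermartingale of Section~\ref{sec:bdry} is modeled on empirical Bernstein inequalities \cite{FGL,Howard}. The main new ingredient is Lemma~\ref{lem:step}, which compares a step of \emph{realized} size $u$ with an increment of a gamma process.

\section{Preliminaries}
\label{sec:back}

\textbf{Privacy loss and privacy curves.}
Let $\sim$ be a symmetric neighboring relation on a set $\calX$ of datasets. For an algorithm $M:\calX\to\calY$ and neighbors $x\sim x'$, let $p$ and $q$ be densities of $M(x)$ and $M(x')$ with respect to a common measure. The \emph{privacy loss} is $\calL=\log(p/q)(M(x))$. The \emph{privacy curve} of the pair is
\[
\delta(\eps):=\int(p-e^\eps q)_+=\E\,(1-e^{\eps-\calL})_+,\qquad \eps\in\R .
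\]
The algorithm is $(\eps,\delta)$-differentially private if $\delta(\eps)\le\delta$ for every ordered pair of neighbors.

\begin{definition}[\textbf{Ex-Post Privacy} \cite{Ligett,BNR,Ghazi}]
\label{def:expost}
Let $\Eps:\calY\to[0,\infty)$. An algorithm $M$ is \emph{$(\Eps,\delta)$-ex-post private} if $\P(\calL>\Eps(M(x)))\le\delta$ for all $x\sim x'$. It is \emph{approximately $(\Eps,\delta)$-ex-post private} if $\int(p-e^{\Eps}q)_+\le\delta$ for all $x\sim x'$.
\end{definition}

The first condition implies the second, because $(p-e^\Eps q)_+\le p\,\one\{p>e^\Eps q\}$. When $\delta=0$ they coincide, and we call $M$ \emph{pure}. In that case the two laws are mutually absolutely continuous, so
\begin{equation}
\label{eq:pure}
|\calL|\le\Eps(M(x))\quad\text{almost surely},\qquad\text{and}\qquad \E\,e^{-\calL}=1 .
\end{equation}

\textbf{Background on adaptive composition.}
An \emph{interaction} proceeds in rounds. Having seen $y_{1:n-1}$, the analyst chooses a mechanism $M_n$ together with a guarantee $(\Eps_n,\delta_n)$ that it satisfies. The analyst then receives $y_n=M_n(x)$, computed with fresh randomness. We call $\eps_n:=\Eps_n(y_n)$ the \emph{realized cost}. Stopping is modeled by running constant mechanisms of cost zero.

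We write $\calL_n$ for the privacy loss of round $n$ given the past. The loss of the first $n$ rounds is then $\calL_{1:n}=\sum_{i\le n}\calL_i$. Randomness used by the analyst can be conditioned on. All output spaces are standard Borel, and all choices are measurable in the history.

\textbf{Background on gamma variables.}
Let $G_s$ have density $g^{s-1}e^{-g}/\Gamma(s)$ on $(0,\infty)$, with $G_0=0$. For integer $s$, this is the time of the $s$th arrival in a Poisson process of rate one. For $c>0$ define
\[
\varphi(y):=e^y-1-y,\qquad X_{c,s}:=(e^c-1)G_s-cs .
\]
Then $X_{c,s}$ is the privacy loss between gamma distributions of shape $s$ and rates $1$ and $e^c$. Adding independent copies adds their shapes, and
\begin{equation}
\label{eq:moments}
\E X_{c,s}=s\varphi(c),\qquad \E\,e^{-X_{c,s}}=1 .
\end{equation}

\section{The Composition Theorem: a Comparison with Waiting Times}
\label{sec:comp}

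We charge $\varphi(\eps_n)\approx\eps_n^2/2$ for a realized cost $\eps_n$. To describe costs of several different sizes, we let the budget consist of several accounts. The case of a single account already gives \eqref{eq:intro}.

\begin{definition}[\textbf{Budget}]
\label{def:budget}
A \emph{budget} is a list $\calB=((c_1,k_1),\dots,(c_m,k_m))$ of reals $c_j>0$ and $k_j\ge1$. An interaction \emph{respects} $\calB$ if each round $n$ is assigned an account $j_n$, as a function of $y_{1:n}$, such that on every sequence of outputs
\[
\eps_n\le c_{j_n}\quad\text{for all }n,\qquad\text{and}\qquad
\sum_{n:\,j_n=j}\varphi(\eps_n)\le k_j\varphi(c_j)\quad\text{for all }j .
\]
With independent summands, set
\[
X_\calB:=\sum_{j=1}^mX_{c_j,k_j},\qquad \delta_\calB(\eps):=\E\,(1-e^{\eps-X_\calB})_+ .
\]
\end{definition}

Account $j$ pays for $k_j$ outputs of cost $c_j$, or for correspondingly more cheap outputs. A budget is enforced in the manner of a privacy filter \cite{RRUV}. Before running $M_n$, check that some account could pay $\sup_y\Eps_n(y)$. Afterwards, debit only $\varphi(\eps_n)$, from an account chosen with the output in hand. Funds held against the worst case remain available for the next round unless they are spent.

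\begin{theorem}[\textbf{Ex-Post Composition}]
\label{thm:main}
Suppose an interaction respects $\calB$, each $M_n$ is approximately $(\Eps_n,\delta_n)$-ex-post private, and $\sum_n\delta_n\le\delta'$ on every sequence of outputs. Then, for every $\eps\ge0$, the transcript is
\[
\big(\eps,\ e\cdot\delta_\calB(\eps)+\delta'\big)\text{-differentially private.}
\]
If $\delta'=0$, then for all neighbors and all $n$, the privacy curve $\delta(\cdot)$ and the loss of the first $n$ rounds also satisfy
\begin{equation}
\label{eq:exact}
\int_t^\infty\delta(\eps)\,d\eps\le\int_t^\infty\delta_\calB(\eps)\,d\eps\quad(t\in\R),
\qquad
\E\,e^{\lambda\calL_{1:n}}\le\E\,e^{\lambda X_\calB}\quad(\lambda>0).
\end{equation}
\end{theorem}

The number of rounds does not appear, and the mechanisms need no structure beyond Definition~\ref{def:expost}. The next result shows that $\delta_\calB$ is the right curve.

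\begin{theorem}[\textbf{Optimality}]
\label{thm:lower}
Suppose $\calX$ contains two distinct neighbors.
\begin{enumerate}
\item Let all $k_j$ be integers, and let $\calB^\eta$ be $\calB$ with $k_1$ increased by an arbitrary $\eta>0$. There are finite pure interactions respecting $\calB^\eta$ whose privacy curves converge pointwise to $\delta_\calB$.
\item The constant $e$ in Theorem~\ref{thm:main} cannot be replaced by a smaller one.
\end{enumerate}
\end{theorem}

For a single account, $\delta_\calB$ is a difference of two gamma tails:
\[
\delta_{(c,k)}(\eps)=\P(G_k>g)-e^\eps\,\P(G_k>e^cg),\qquad g:=\frac{\eps+ck}{e^c-1}.
\]
A Chernoff bound turns the theorem into a formula resembling \eqref{eq:adv}.

\begin{corollary}[\textbf{Advanced Composition with Realized Costs}]
\label{cor:adv}
Let each $M_n$ be approximately $(\Eps_n,\delta_n)$-ex-post private with $\Eps_n\le c$. Suppose that $\sum_n\eps_n^2\le V$ and $\sum_n\delta_n\le\delta'$ on every sequence of outputs, where $V\ge c^2$. Then for every $\delta\in(0,1)$ the transcript is $(\eps,\delta+\delta')$-differentially private with
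\begin{equation}
\label{eq:closed}
\eps=\frac{\varphi(c)}{c^2}\,V+\frac{e^c-1}{c}\sqrt{2V\log(1/\delta)}+(e^c-1)\log(1/\delta).
\end{equation}
\end{corollary}

As an illustration, take $\delta=10^{-6}$ and $10^4$ pure mechanisms that may cost up to $0.01$ but turn out to cost $0.001$ each. Summing the realized costs gives $\eps=10$. Applying \eqref{eq:adv} to the worst-case costs gives about $5.8$. A budget of $V=0.0101$ admits this run, and \eqref{eq:closed} gives less than $0.68$. Had the costs been fixed in advance, \eqref{eq:adv} would give about $0.53$.

The last term of \eqref{eq:closed} is needed already for $V$ just above $c^2$. Indeed, the first part of Theorem~\ref{thm:lower} applies with
\[
\delta_{(c,1)}(\eps)=(1-e^{-c})\exp\left(-\frac{\eps+c}{e^c-1}\right).
\]
The reason is that the continued \emph{absence} of a rare, expensive output is informative. Without a cap, this effect removes all savings.

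\begin{prop}
\label{prop:nocap}
Fix distinct neighbors, numbers $a_1,\dots,a_n>0$, and $\eta>0$. There are pure mechanisms $M_1,\dots,M_n$ such that, with probability at least $1-\eta$, the realized costs are $a_1,\dots,a_n$ and $\calL_{1:n}=\sum_ia_i$.
\end{prop}

Hence no high-probability bound that depends on the realized costs alone can improve on their sum. We prove the results of this section in Appendix~\ref{app:comp}.

\section{Privacy Boundaries and Interleaved Noise Reduction}
\label{sec:bdry}

An analyst may prefer to fix no budget and to report an ex-post guarantee for the whole interaction. For $\lambda>0$ and $\lambda(e^y-1)<1$, define
\[
\psi_\lambda(y):=-\lambda y-\log\big(1-\lambda(e^y-1)\big).
\]
For $y>0$ this equals $\log\E e^{\lambda X_{y,1}}$. As $y\to0$ it is asymptotic to $\lambda(\lambda+1)y^2/2$.

\begin{theorem}
\label{thm:bdry}
Let each $M_n$ be $(\Eps_n,\delta_n)$-ex-post private with $\Eps_n\le c$, and suppose $\sum_n\delta_n\le\delta'$ always. Put $b:=e^c-1$ and fix $\delta\in(0,1)$. For any neighbors, each of the following holds for all $n$ simultaneously with probability at least $1-\delta-\delta'$.
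\begin{enumerate}
\item \textbf{(Linear boundary)} For a fixed $\lambda\in(0,1/b)$,
\[
\calL_{1:n}\le\frac1\lambda\Big(\sum_{i\le n}\psi_\lambda(\eps_i)+\log\frac1\delta\Big)+\delta' .
\]
\item \textbf{(Tuning-free boundary)} With $W_n:=\max\{b^2,\sum_{i\le n}(e^{\eps_i}-1)^2\}$, $J_n:=1+\lfloor\log_2(W_n/b^2)\rfloor$ and $z_n:=\log(J_n(J_n+1)/\delta)$,
\[
\calL_{1:n}\le\sum_{i\le n}\varphi(\eps_i)+2\sqrt{W_nz_n}+bz_n+\delta' .
\]
\end{enumerate}
\end{theorem}

Evaluating either boundary at a stopping time gives an ex-post guarantee for the composed algorithm. The charge $\psi_\lambda$ is the smallest possible among those that improve on the order of linear accounting for small costs.

\begin{prop}
\label{prop:renyi}
If $\lambda(e^c-1)<1$, every pure mechanism with $\Eps\le c$ satisfies
\[
\E\exp\big(\lambda\calL-\psi_\lambda(\Eps(M(x)))\big)\le1.
\]
Conversely, fix $\lambda>0$ and two distinct neighbors. Suppose this inequality holds for all such mechanisms with $\psi_\lambda$ replaced by a function $\chi:[0,c]\to\R$ with $\chi(y)=o(y)$ as $y\to0$. Then $\lambda(e^c-1)<1$ and $\chi\ge\psi_\lambda$ on $(0,c]$.
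\end{prop}

The inequality says that $M$ is ex-post R\'enyi private of order $\lambda+1$ with cost $\psi_\lambda(\Eps)/\lambda$. General pure ex-post mechanisms can therefore share one accountant with Gaussian and Brownian mechanisms \cite{Ghazi,Raisa}, at a quadratic price.

Noise reduction has more structure, because the analyst names each new privacy level before seeing the corresponding release. Call an interactive mechanism \emph{gradual} if the following holds for every analyst and all neighbors. The analyst announces a nondecreasing sequence of levels, one before each release. After each release, the total privacy loss of the mechanism's releases is almost surely at most the current level in absolute value. Laplace noise reduction \cite{Ligett,BNR} is gradual, with level equal to the $\ell_1$-sensitivity divided by the current noise scale.

\begin{theorem}
\label{thm:gradual}
Let an analyst adaptively open gradual mechanisms with independent randomness and interleave requests to them in any order. Let $\eps^{(j)}_n$ be the level of mechanism $j$ after $n$ requests in total, or zero if it is unopened. Fix $\lambda>0$, and put
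\[
c_\lambda:=\log\Big(1+\frac1{2\lambda+2}\Big),\qquad
\chi_\lambda(y):=\begin{cases}\psi_\lambda(y)&y\le c_\lambda,\\ \lambda y+\lambda/(\lambda+2)&y>c_\lambda.\end{cases}
\]
With probability at least $1-\delta$, for all $n$,
\[
\calL_{1:n}\le\frac1\lambda\Big(\sum_j\chi_\lambda(\eps_n^{(j)})+\log\frac1\delta\Big).
\]
Moreover, $\chi_\lambda(y)\le8\lambda(\lambda+1)y^2$ for all $y\ge0$.
\end{theorem}

Each mechanism is charged only for its latest level. For a fixed $V$, optimizing $\lambda$ gives a loss of at most $8V+\sqrt{32V\log(1/\delta)}$ for as long as the squared levels sum to at most $V$. No cap is needed.

\section{Making Any Private Algorithm Accuracy-First}
\label{sec:retry}

We now consider algorithms that have no noise reduction version, such as objective perturbation \cite{CMS}. The analyst would like to try a small privacy level, discard the result if it is not accurate enough, and try a larger one. Algorithm~\ref{alg:retry} lets the analyst do so without being charged for discarded results. Random numbers of repetitions are familiar from private selection \cite{LT}, and Papernot and Steinke \cite{PS} analyzed the Poisson case. Our contribution is the accounting.

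\begin{algorithm}[h]
\caption{$\PR(M,S,r)$}\label{alg:retry}
\begin{algorithmic}
\Require Dataset $x$, algorithm $M:\calX\to\calY$, set $S\subset\calY$ of acceptable outputs, rate $r>0$.
\State Draw $N\sim\mathrm{Poisson}(r)$. Neither $N$ nor the number of runs made is released.
\For{$i=1,\dots,N$}
\State $y\gets M(x)$, with fresh randomness
\If{$y\in S$} \Return $y$ \EndIf
\EndFor
\State \Return $\bot$
\end{algorithmic}
\end{algorithm}

We say a call has \emph{level} $(\eps,\delta_0)$ if $\P(M(x)\in A)\le e^\eps\P(M(x')\in A)+\delta_0$ for all neighbors and all measurable $A\subset S$. This holds whenever $M$ is $(\eps,\delta_0)$-differentially private.

The set $S$ may encode accuracy on public data. To check a private utility $u(y,x)$ of sensitivity $\Delta$ against a target $\tau$, let $M$ flag its output as acceptable with probability $\min\{1,e^{\gamma(u(y,x)-\tau)/\Delta}\}$. This probability changes by a factor of at most $e^\gamma$ between neighbors, so the level becomes $(\eps+\gamma,\delta_0)$.

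\begin{theorem}
\label{thm:retry}
The differential privacy guarantees of Theorem~\ref{thm:main} and Corollary~\ref{cor:adv} remain valid if any rounds are calls to $\PR$, accounted as follows. A call of level $(\eps,\delta_0)$ and rate $r$ has $\delta_n=r\delta_0$. Its realized cost is $\eps$ if it returns an output, and zero if it returns $\bot$.
\end{theorem}

The idea is to split a call into many short steps, each of which runs $M$ with a small probability. Every step is ex-post private, and a failed step has a tiny cost. The sum of these costs need not vanish as the steps get shorter, but the sum of their squares does. We give the details in Appendix~\ref{app:retry}.

\begin{corollary}
\label{cor:oracle}
Consider $T$ tasks. Each comes with a finite list of pairs $(M,S)$ having levels $(\eps,0)$ with $\eps\le c$. Fix $V\ge c^2$ and $\beta\in(0,1)$. For each task, call $\PR$ with $r=2\log(T/\beta)$ in increasing order of level until an output is returned. Refuse any call that could bring the sum of squared realized costs above $V$.
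\begin{enumerate}
\item The procedure is $(\eps,\delta)$-differentially private with $\eps$ given by \eqref{eq:closed}.
\item Let $\eps_i^*$ be the smallest level in the list of task $i$ with $\P(M(x)\in S)\ge1/2$. If $\sum_i(\eps_i^*)^2\le V$, then with probability at least $1-\beta$ every task $i$ returns an acceptable output at a level of at most $\eps_i^*$.
\end{enumerate}
\end{corollary}

As $c\to0$ with $V$ and $\delta$ fixed, \eqref{eq:closed} tends to \eqref{eq:adv}. That is the advanced composition bound for an analyst who is told the levels $\eps_i^*$ in advance and runs each algorithm once. The number of candidate levels has no effect on privacy. This does not conflict with the factor-two lower bound of \cite{LT}, which concerns a single selection under pure differential privacy.

\section{Conclusion}
\label{sec:conc}

We have shown that ex-post guarantees compose like Poisson waiting times. This gives advanced composition with realized costs, identifies the role of the worst-case cost, and lets any private algorithm be run in an accuracy-first manner with no leading-order overhead across many tasks.

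Some limitations remain. Our optimality statement is relative to the budgets of Definition~\ref{def:budget}. An accountant who also restricts the number of rounds or the plain sum of the costs may do better. For a given budget we determine the worst-case curve only up to the factor $e$. Unlike noise reduction, $\PR$ does not show rejected outputs to the analyst, and for a single task the term $c\log(1/\delta)$ can make it worse than the mechanism of \cite{Ghazi}. Finally, it treats algorithms with Gaussian noise through one pair $(\eps,\delta_0)$, and it would be valuable to use their full privacy curves.

\begin{thebibliography}{99}\small
\bibitem{ATC} Adaptive target-charging with privacy filters and individual accounting. arXiv:2612.17559, 2026.
\bibitem{Bentkus} V. Bentkus. On Hoeffding's inequalities. \emph{Annals of Probability}, 2004.
\bibitem{BS} M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
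\bibitem{CMS} K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.
\bibitem{CL} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DRV} C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. \emph{FOCS}, 2010.
\bibitem{FGL} X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. \emph{Electronic Journal of Probability}, 2015.
\bibitem{Ghazi} B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.
\bibitem{Hartmann} V. Hartmann, V. Bindschaedler, A. Bentkamp, and R. West. Privacy accounting $\varepsilon$conomics: Improving differential privacy composition via a posteriori bounds. \emph{PoPETs}, 2022.
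\bibitem{Howard} S. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 2021.
\bibitem{KOV} P. Kairouz, S. Oh, and P. Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.
\bibitem{KMS} H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.
\bibitem{Lebensold} J. Lebensold, D. Precup, and B. Balle. On the privacy of selection mechanisms with Gaussian noise. \emph{AISTATS}, 2024.
\bibitem{Ligett} K. Ligett, S. Neel, A. Roth, B. Waggoner, and Z. S. Wu. Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. \emph{NeurIPS}, 2017.
\bibitem{LT} J. Liu and K. Talwar. Private selection from private candidates. \emph{STOC}, 2019.
\bibitem{MV} J. Murtagh and S. Vadhan. The complexity of computing the optimal composition of differential privacy. \emph{TCC}, 2016.
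\bibitem{PS} N. Papernot and T. Steinke. Hyperparameter tuning with R\'enyi differential privacy. \emph{ICLR}, 2022.
\bibitem{Pinelis} I. Pinelis. Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, 1998.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.\ (Szeged)}, 1973.
\bibitem{Raisa} O. R\"ais\"a, A. Koskela, and A. Honkela. Accuracy-first R\'enyi differential privacy and post-processing immunity. \emph{ICML}, 2026.
\bibitem{RRUV} R. Rogers, A. Roth, J. Ullman, and S. Vadhan. Privacy odometers and filters: Pay-as-you-go composition. \emph{NeurIPS}, 2016.
\bibitem{RSWR} R. Rogers, G. Samorodnitsky, Z. S. Wu, and A. Ramdas. Adaptive privacy composition for accuracy-first mechanisms. \emph{NeurIPS}, 2023.
\bibitem{Taylor1} S. Taylor, P. Vippathalla, and J. Coon. Realisation-level privacy filtering. arXiv:2604.08630, 2026.
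\bibitem{Taylor2} S. Taylor, P. Vippathalla, and J. Coon. An information hierarchy of privacy filters and odometers. arXiv:2611.03130, 2026.
\bibitem{Ville} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{WRRW} J. Whitehouse, A. Ramdas, R. Rogers, and Z. S. Wu. Fully-adaptive composition in differential privacy. \emph{ICML}, 2023.
\bibitem{BNR} J. Whitehouse, Z. S. Wu, A. Ramdas, and R. Rogers. Brownian noise reduction: Maximizing privacy subject to accuracy constraints. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Background on Martingales and Log-Concavity}
\label{app:back}

We use the following standard facts.

\begin{lemma}[\textbf{Ville's Inequality} \cite{Ville}]
\label{lem:ville}
If $(Y_n)$ is a nonnegative supermartingale with $Y_0=1$, then $\P(\exists n:Y_n\ge1/\delta)\le\delta$.
\end{lemma}

\begin{lemma}
\label{lem:lc}
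\begin{enumerate}
\item A convolution of nonnegative log-concave functions on $\R$, when finite, is log-concave \cite{Prekopa}.
\item A nonnegative mixture of log-convex functions on an interval, when finite, is log-convex. This follows from H\"older's inequality.
\item If $H>0$ is log-convex on a right half-line and $y\ge0$, then $H(t+y)/H(t)$ is nondecreasing in $t$.
\end{enumerate}
\end{lemma}

The density of $G_s$ is log-concave for $s\ge1$. For $0<s\le1$ it is decreasing and log-convex on $(0,\infty)$.

We also need two elementary calculations. Comparing power series gives
\begin{equation}
\label{eq:subgamma}
-y-\log(1-y)\le\frac{y^2}{2(1-y)}\qquad(0\le y<1).
\end{equation}
For $b,w,z>0$, the choice $\lambda=1/(b+\sqrt{w/(2z)})$ lies in $(0,1/b)$ and gives
\begin{equation}
\label{eq:opt}
\frac{\lambda w}{2(1-\lambda b)}+\frac z\lambda=\sqrt{2wz}+bz .
\end{equation}

\section{Proofs From Section~\ref{sec:comp}}
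\label{app:comp}

Our test function is
\[
f(l):=(l-1+e^{-l})\,\one\{l>0\},\qquad f'(l)=(1-e^{-l})_+ .
\]
It is nonnegative, nondecreasing, convex and continuously differentiable. It integrates the privacy curve, since
\begin{equation}
\label{eq:integrated}
f(l-t)=\int_t^\infty(1-e^{\eps-l})_+\,d\eps .
\end{equation}
By Jensen's inequality, any integrable $X'$ with $\E X'\ge0$ satisfies
\begin{equation}
\label{eq:jensen}
\E f(l+X')\ge f(l).
\end{equation}

The next lemma is the heart of the proof. It says that a step $u$ can be replaced by a gamma increment, at the price of a term proportional to $1-e^{-u}$. By \eqref{eq:pure}, that factor has mean zero when $u$ is a privacy loss.

\begin{lemma}[\textbf{One-Step Comparison}]
\label{lem:step}
Let $c>0$, $|u|\le c$, $s\ge\varphi(-u)/\varphi(c)$ and $X=X_{c,s}$. Then for every $t\in\R$,
\begin{equation}
\label{eq:step}
f(u-t)\le\E f(X-t)+(1-e^{-u})\,\E f'(X-t).
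\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: reduction to the smallest shape.}
Let $s_0=\varphi(-u)/\varphi(c)$, and write $X=X_{c,s_0}+X'$ with $X'=X_{c,s-s_0}$ independent. If \eqref{eq:step} holds for $s_0$, apply it at $t-X'$ and average over $X'$. By \eqref{eq:jensen}, this gives \eqref{eq:step} for $s$. So assume $s=s_0$. The case $u=0$ is then trivial. Otherwise $0<s\le1$, because $\varphi(-u)\le\varphi(|u|)\le\varphi(c)$.

Put $a:=1-e^{-u}$ and $t_0:=-cs$, so that $X>t_0$ almost surely. Let $R(t)$ denote the right side of \eqref{eq:step}.

\textbf{Step 2: an identity.}
Let $g(l):=\varphi(-l)=l-1+e^{-l}$ on all of $\R$. Then $g\ge f$, with equality on $[0,\infty)$. By \eqref{eq:moments} and the choice of $s$, we have $\E X=e^{-u}-1+u$ and $\E e^{-X}=1$. Hence for every $t$,
\begin{align}
\E g(X-t)+a\,\E g'(X-t)
&=(e^{-u}-1+u)-t-1+e^t+(1-e^{-u})(1-e^t)\nonumber\\
&=g(u-t).\label{eq:identity}
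\end{align}
For $t\le t_0$ the left side equals $R(t)$. Thus $R(t)=g(u-t)\ge f(u-t)$ for these $t$, and in particular $R(t_0)\ge0$. It remains to treat $t>t_0$.

\textbf{Step 3: the case $u<0$.}
Since $\varphi$ is convex and $\varphi(0)=0$, we have $s\le|u|/c$, that is, $u\le t_0$. So $f(u-t)=0$ for $t>t_0$, and we must show $R(t)\ge0$. Let $p_X$ be the density of $X$, and set
\[
H(t):=\E f'(X-t)=\int_0^\infty(1-e^{-y})\,p_X(t+y)\,dy .
\]
The function $H$ is positive and continuous. Because $s\le1$, the density $p_X$ is log-convex on $(t_0,\infty)$, and so $H$ is log-convex on $[t_0,\infty)$. Also $\E f(X-t)=\int_0^\infty H(t+y)\,dy$. By Lemma~\ref{lem:lc},
\[
\frac{R(t)}{H(t)}=a+\int_0^\infty\frac{H(t+y)}{H(t)}\,dy
\]
is nondecreasing on $[t_0,\infty)$. It is nonnegative at $t_0$ by Step 2, which settles this case.

\textbf{Step 4: the case $u>0$.}
Now $a>0$, so $R(t)\ge0=f(u-t)$ for all $t\ge u$. For $t>t_0$ define
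\[
I(t):=\E\big[\varphi(t-X)\one\{X<t\}\big]=\int_0^\infty(e^y-1)\,\P(X\le t-y)\,dy>0 .
\]
Its derivative is $I'(t)=\E[(e^{t-X}-1)\one\{X<t\}]$. For $t\in(t_0,u]$ we have $f(u-t)=g(u-t)$, so \eqref{eq:identity} gives
\[
R(t)-f(u-t)=-\E\big[(g+ag')(X-t)\,\one\{X<t\}\big]=aI'(t)-I(t).
\]
The distribution function of $X$ vanishes up to $t_0$ and is concave afterwards, so it is log-concave on $\R$. The function $(e^y-1)_+$ is log-concave as well. By Lemma~\ref{lem:lc}, $I$ is log-concave, and therefore $aI'/I-1$ is nonincreasing on $(t_0,u]$. It is nonnegative at $t=u$, since $R(u)\ge0=f(0)$. Hence it is nonnegative on the whole interval.
\end{proof}

To handle $\delta_n>0$, we adapt the usual decomposition of approximately private mechanisms \cite{KOV,BS} to an output-dependent cost.

\begin{lemma}
\label{lem:decomp}
Let $p,q$ be probability densities with $\int(p-e^\Eps q)_+\le\delta$ and $\int(q-e^\Eps p)_+\le\delta$, where $\delta<1$. Then there are probability densities $\tilde p,\tilde q$ with
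\[
p\ge(1-\delta)\tilde p,\qquad q\ge(1-\delta)\tilde q,\qquad e^{-\Eps}\tilde q\le\tilde p\le e^{\Eps}\tilde q .
\]
\end{lemma}

\begin{proof}
Let $p_1=\min(p,e^\Eps q)$ and $q_1=\min(q,e^\Eps p)$. Both have mass at least $1-\delta$, and $e^{-\Eps}q_1\le p_1\le e^\Eps q_1$. By symmetry, assume $\int p_1\ge\int q_1$. Some convex combination $p_2$ of $p_1$ and $\min(p_1,q_1)$ has the same mass as $q_1$. Both of these functions lie between $e^{-\Eps}q_1$ and $e^\Eps q_1$ and are at most $p$, so the same holds for $p_2$. Normalize $p_2$ and $q_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Fix neighbors $x\sim x'$.

\textbf{Step 1: a supermartingale.}
Assume first that $\delta'=0$, and fix $t\in\R$. For $l\in\R$ and $r\in[0,\infty)^m$, define
\[
U(l,r):=\E f\Big(l+\sum_jX_{c_j,r_j}-t\Big).
\]
Since $0\le f'\le1$, we may differentiate in $l$ under the expectation. Let $\mathbf e_j$ be the $j$th unit vector. We claim that if $|u|\le c_j$ and $\varphi(-u)/\varphi(c_j)\le s\le r_j$, then
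\begin{equation}
\label{eq:tangent}
U(l+u,\,r-s\mathbf e_j)\le U(l,r)+(1-e^{-u})\,\partial_lU(l,r).
\end{equation}
To see this, write $\sum_iX_{c_i,r_i}=X_{c_j,s}+Y$ with $Y$ independent. Apply Lemma~\ref{lem:step} at the point $t-l-Y$ and average over $Y$. The right side of \eqref{eq:tangent} depends on neither $j$ nor $s$, which is why both may be chosen after the output is seen.

Let $r^{(0)}=(k_1,\dots,k_m)$ and $r^{(n)}=r^{(n-1)}-s_n\mathbf e_{j_n}$, where $s_n=\varphi(\eps_n)/\varphi(c_{j_n})$. These vectors are nonnegative because the budget is respected. By \eqref{eq:pure}, $|\calL_n|\le\eps_n\le c_{j_n}$, and so $\varphi(-\calL_n)\le\varphi(\eps_n)$. Therefore \eqref{eq:tangent} yields
\[
U(\calL_{1:n},r^{(n)})\le U(\calL_{1:n-1},r^{(n-1)})+(1-e^{-\calL_n})\,\partial_lU(\calL_{1:n-1},r^{(n-1)}).
\]
Given $y_{1:n-1}$, the last term has mean zero by \eqref{eq:pure}. Using \eqref{eq:jensen} for the first inequality, we obtain
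\begin{equation}
\label{eq:compare}
\E f(\calL_{1:n}-t)\le\E\,U(\calL_{1:n},r^{(n)})\le U(0,r^{(0)})=\E f(X_\calB-t).
\end{equation}
By \eqref{eq:integrated}, this is the first claim in \eqref{eq:exact}. The second follows by integrating \eqref{eq:compare} in $t$, since
\[
e^{\lambda l}=\lambda^2(\lambda+1)\int_\R e^{\lambda t}f(l-t)\,dt\qquad(\lambda>0).
\]

\textbf{Step 2: from integrated to pointwise curves.}
Every $k_j$ is at least one, so $X_\calB$ has a log-concave density. The function $(1-e^{-y})_+$ is log-concave too. By Lemma~\ref{lem:lc}, $\delta_\calB$ is log-concave on $\R$. It is positive and has a strictly negative derivative.

Fix $\eps$ and put $h=-\delta_\calB'(\eps)/\delta_\calB(\eps)>0$. Then $\delta_\calB(v)\le\delta_\calB(\eps)e^{-h(v-\eps)}$ for all $v\in\R$. Since $\delta(\cdot)$ is nonnegative and nonincreasing,
\[
\frac{\delta(\eps)}h\le\int_{\eps-1/h}^\infty\delta(v)\,dv\le\int_{\eps-1/h}^\infty\delta_\calB(v)\,dv\le\frac{e\,\delta_\calB(\eps)}h .
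\]

\textbf{Step 3: approximate guarantees.}
We may assume $\delta'<1$. At every history, replace the two conditional laws of the next output by those of Lemma~\ref{lem:decomp}. The construction in that lemma is explicit, and hence measurable in the history. Let $P,Q$ be the original laws of $y_{1:n}$ and $\tilde P,\tilde Q$ the new ones.

Steps 1 and 2 used only \eqref{eq:pure} for the given pair of laws, together with the budget constraint. They therefore give $\int(d\tilde P-e^\eps d\tilde Q)_+\le e\,\delta_\calB(\eps)$. With $w=\prod_{i\le n}(1-\delta_i)\in[1-\delta',1]$, we have $P\ge w\tilde P$ and $Q\ge w\tilde Q$. The measure $P-w\tilde P$ has mass at most $\delta'$. So for every event $A$,
\[
P(A)\le\delta'+\int_Aw\,d\tilde P\le\delta'+e^\eps\int_Aw\,d\tilde Q+\int(d\tilde P-e^\eps d\tilde Q)_+\le e^\eps Q(A)+e\,\delta_\calB(\eps)+\delta' .
\]
Finally, any event of the infinite transcript can be approximated, under the sum of its two laws, by events that depend on finitely many rounds. The inequality passes to the limit.
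\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:adv}}]
The ratio $\varphi(y)/y^2$ increases on $(0,\infty)$, so the interaction respects the single account $(c,k)$ with $k=V/c^2$. Put $b=e^c-1$. In the pure case, \eqref{eq:exact} and \eqref{eq:subgamma} give, for $0<\lambda<1/b$,
\[
\log\E e^{\lambda\calL_{1:n}}\le\lambda k\varphi(c)+k\big(-\lambda b-\log(1-\lambda b)\big)\le\lambda k\varphi(c)+\frac{\lambda^2kb^2}{2(1-\lambda b)} .
\]
Apply Markov's inequality and \eqref{eq:opt} with $w=kb^2$ and $z=\log(1/\delta)$. For the $\eps$ in \eqref{eq:closed}, this gives $\delta(\eps)\le\P(\calL_{1:n}>\eps)\le\delta$. Step 3 of the previous proof then applies with $\delta$ in place of $e\,\delta_\calB(\eps)$.
\end{proof}

The lower bounds use a two-output mechanism. Fix distinct neighbors $x\sim x'$. For $c>0$ and $0<p<e^{-c}$, let $M^{c,p}$ output $1$ with probability $p$ on $x$, and with probability $e^cp$ on every other dataset. Otherwise it outputs $0$. This mechanism is pure, with
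\begin{equation}
\label{eq:rare}
\Eps(1)=c,\qquad\Eps(0)=\log\frac{1-p}{1-e^cp}.
\end{equation}
For the pair $(x,x')$, its loss is $-c$ on output $1$ and $\Eps(0)$ on output $0$. For fixed $c$, we have $\Eps(0)=(e^c-1)p+O(p^2)$ as $p\to0$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
For the first part, take $j=1,\dots,m$ in turn. Run $M^{c_j,p}$ until it has produced $k_j$ ones or has run $\lfloor p^{-3/2}\rfloor$ times, and charge the ones to account $j$. The zeros have total charge $O(p^{-3/2}p^2)=O(\sqrt p)$. For small $p$ they can all be charged to the extra amount $\eta\varphi(c_1)$ in account $1$, so $\calB^\eta$ is respected.

Let $p\to0$ with true dataset $x$. With probability tending to one, no stage is cut short. The numbers of zeros in the stages are independent, and $p$ times the number in stage $j$ converges in distribution to $G_{k_j}$. Hence the total loss converges in distribution to
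\[
\sum_j\big((e^{c_j}-1)G_{k_j}-c_jk_j\big)=X_\calB.
\]
The curves converge because $l\mapsto(1-e^{\eps-l})_+$ is bounded and continuous.

For the second part, take the single account $(c,1)$. Run $n$ independent randomized responses on the bit indicating whether the dataset is $x$, each with parameter $a$ chosen so that $n\varphi(a)=\varphi(c)$. This respects the budget. Each loss is $\pm a$ with mean $a\tanh(a/2)$, so as $n\to\infty$ the total loss converges to $\mathcal N(\varphi(c),2\varphi(c))$.

Fix $\gamma\in(0,1)$, set $\eps=(1-\gamma)\varphi(c)$, and let $c\to\infty$. The curve of the limiting Gaussian loss at $\eps$ tends to $1$. On the other hand, $X_{c,1}/\varphi(c)\to G_1$, so $\delta_{(c,1)}(\eps)\to e^{-(1-\gamma)}$. Letting $\gamma\to0$ shows that the ratio can be arbitrarily close to $e$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:nocap}}]
Let $M_i=M^{c,p_i}$ with $p_i=(1-e^{-a_i})/(e^c-e^{-a_i})<e^{-c}$. By \eqref{eq:rare}, output $0$ has both cost and loss equal to $a_i$. For large $c$ we have $\sum_ip_i\le\eta$, and then all outputs are $0$ with probability at least $1-\eta$.
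\end{proof}

\section{Proofs From Section~\ref{sec:bdry}}
\label{app:bdry}

\begin{lemma}
\label{lem:exp}
If $|u|\le y$ and $\lambda(e^y-1)<1$, then $e^{\lambda u-\psi_\lambda(y)}\le1+\lambda(1-e^{-u})$.
\end{lemma}

\begin{proof}
The claim is equivalent to $\psi_\lambda(-u)\le\psi_\lambda(y)$. We have $\psi_\lambda(0)=0$ and
\begin{equation}
\label{eq:psiprime}
\psi_\lambda'(v)=\frac{\lambda(\lambda+1)(e^v-1)}{1-\lambda(e^v-1)} .
\end{equation}
For $0\le v\le y$ this gives $|\psi_\lambda'(-v)|\le\psi_\lambda'(v)$. Integrating yields $\psi_\lambda(-u)\le\psi_\lambda(|u|)\le\psi_\lambda(y)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bdry}}]
Let $u_n$ be $\calL_n$ clipped to $[-\eps_n,\eps_n]$. The event that $\calL_n>\eps_n$ for some $n$ has probability at most $\E\sum_n\delta_n\le\delta'$. Outside this event, $\calL_{1:n}\le\sum_{i\le n}u_i$ for all $n$.

Let $p,q$ be the conditional densities in round $n$. Pointwise, $pe^{-u_n}\ge\min(q,e^{\Eps_n}p)$. Ex-post privacy for the reversed pair therefore gives $\E[e^{-u_n}\mid y_{1:n-1}]\ge1-\delta_n$. By Lemma~\ref{lem:exp},
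\[
\E\big[e^{\lambda u_n-\psi_\lambda(\eps_n)}\mid y_{1:n-1}\big]\le1+\lambda\delta_n\le e^{\lambda\delta_n}.
\]
Thus $\exp\sum_{i\le n}(\lambda u_i-\psi_\lambda(\eps_i)-\lambda\delta_i)$ is a nonnegative supermartingale, and Lemma~\ref{lem:ville} gives the linear boundary.

For the second boundary, \eqref{eq:subgamma} shows that for $0\le y\le c$,
\[
\frac{\psi_\lambda(y)}\lambda\le\varphi(y)+\frac{\lambda(e^y-1)^2}{2(1-\lambda b)} .
\]
For each $j\ge1$, apply Lemma~\ref{lem:ville} with failure probability $\delta/(j(j+1))$. Use the $\lambda$ of \eqref{eq:opt} for $w=2^jb^2$ and $z=\log(j(j+1)/\delta)$. These failure probabilities sum to $\delta$, and the event excluded in the first paragraph is the same for all $j$. At time $n$, use $j=J_n$ and note that $W_n\le2^{J_n}b^2\le2W_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:renyi}}]
The first claim follows from Lemma~\ref{lem:exp} and \eqref{eq:pure}. For the converse, fix $y\in(0,c]$ and apply the hypothesis to $M^{y,p}$ with $p\to0$. It reads
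\[
(1-p)\,e^{\lambda(e^y-1)p+o(p)}+p\,e^{-\lambda y-\chi(y)}\le1 .
\]
The terms of order $p$ give $e^{-\lambda y-\chi(y)}\le1-\lambda(e^y-1)$. The right side is therefore positive, and $\chi(y)\ge\psi_\lambda(y)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gradual}}]
The mechanisms use independent randomness. The conditional law of a release given the whole history therefore depends only on the requests to and releases of the same mechanism. It follows that $\calL_{1:n}=\sum_j\calL^{(j)}_n$, where $\calL_n^{(j)}$ is the loss accumulated by mechanism $j$. For a fixed dataset, the analyst and the other mechanisms together form an analyst for mechanism $j$. Hence $|\calL_n^{(j)}|\le\eps_n^{(j)}$ almost surely under either dataset, and each $e^{-\calL_n^{(j)}}$ is a martingale for the whole history.

Define $D_n^{(j)}:=1+\lambda(1-e^{-\calL_n^{(j)}})$ while $\eps_n^{(j)}\le c_\lambda$, and $D_n^{(j)}:=D_{n-1}^{(j)}$ afterwards. Levels are announced before releases, so each $D^{(j)}$ is a martingale. It also satisfies
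\[
D^{(j)}_n\ge1-\lambda(e^{c_\lambda}-1)=\frac{\lambda+2}{2\lambda+2}\ge e^{-\lambda/(\lambda+2)} .
\]
In each round at most one factor changes, and its index is chosen beforehand. So $\prod_jD_n^{(j)}$ is a positive martingale starting at one. Moreover,
\[
\exp\big(\lambda\calL_n^{(j)}-\chi_\lambda(\eps_n^{(j)})\big)\le D_n^{(j)} .
\]
For $\eps_n^{(j)}\le c_\lambda$ this is Lemma~\ref{lem:exp}. Otherwise the left side is at most $e^{-\lambda/(\lambda+2)}$. Multiplying over $j$ and applying Lemma~\ref{lem:ville} proves the boundary.

It remains to bound $\chi_\lambda$. For $y\le c_\lambda$, the denominator in \eqref{eq:psiprime} is at least $1/2$ and $e^y\le3/2$. Thus $\psi_\lambda(y)\le2\lambda(\lambda+1)\varphi(y)\le\frac32\lambda(\lambda+1)y^2$. For $y>c_\lambda\ge1/(2\lambda+3)$,
\[
\chi_\lambda(y)\le\lambda y^2\Big(2\lambda+3+\frac{(2\lambda+3)^2}{\lambda+2}\Big)\le8\lambda(\lambda+1)y^2 .\qedhere
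\]
\end{proof}

\section{Proofs From Section~\ref{sec:retry}}
\label{app:retry}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:retry}}]
Fix $\eta>0$. Consider the $i$th call, with level $(\eps_0,\delta_0)$ and rate $r$, and let $K>r$ be an integer. Replace the call by at most $K$ \emph{short steps}. A short step runs $M(x)$ with probability $r/K$ and returns the result if it lies in $S$. In all other cases it returns $\bot$. We stop at the first output other than $\bot$.

On every dataset, a short step returns $\bot$ with probability in $[1-r/K,1]$. On $S$, its law is $r/K$ times that of $M$. It is therefore approximately $(\Eps,r\delta_0/K)$-ex-post private, with
\[
\Eps=\eps_0\ \text{ on }S,\qquad\Eps(\bot)=-\log(1-r/K).
\]
The $\delta$-parameters of the short steps sum to at most $r\delta_0$, and their $\bot$ outputs have total charge at most $K\varphi(\Eps(\bot))=O(r^2/K)$. Choose $K$, as a function of the history, so large that
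\[
\Eps(\bot)\le c_1,\qquad K\varphi(\Eps(\bot))\le2^{-i}\eta\,\varphi(c_1),\qquad r^2/K\le2^{-i}\eta .
\]
Charge every $\bot$ to account $1$, and charge accepted outputs as in the original interaction. The new interaction respects the budget $\calB^\eta$ of Theorem~\ref{thm:lower}, so Theorem~\ref{thm:main} applies to it.

Now report only the final outcome of each group of short steps. This is a post-processing. It produces $\PR$ with $N\sim\mathrm{Binomial}(K,r/K)$ in place of $\mathrm{Poisson}(r)$. These two laws are within total variation distance $r^2/K$, as one sees by coupling each Bernoulli summand with a Poisson variable of the same mean. Coupling call by call, the reported transcript is within total variation distance $\eta$ of the original one on every dataset.

The original transcript is therefore $(\eps,\ e\,\delta_{\calB^\eta}(\eps)+\delta'+(1+e^\eps)\eta)$-differentially private. As $\eta\to0$, $X_{\calB^\eta}$ converges in distribution to $X_\calB$, which gives the guarantee of Theorem~\ref{thm:main}. The proof of Corollary~\ref{cor:adv} uses only that the account $(c,V/c^2)$ is respected. The same argument thus gives \eqref{eq:closed} with $V+\eta c^2$ in place of $V$, and again we let $\eta\to0$.
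\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:oracle}}]
The refusal rule keeps the sum of squared realized costs at most $V$ on every sequence of outputs. The first claim then follows from Theorem~\ref{thm:retry}.

For the second, suppose each task $j<i$ ended at a level of at most $\eps_j^*$. Then no call for task $i$ at a level of at most $\eps_i^*$ is refused. If the call at level $\eps_i^*$ with acceptance probability at least $1/2$ is reached, it returns $\bot$ with probability $\exp(-r\,\P(M(x)\in S))\le e^{-r/2}=\beta/T$. A union bound over the $T$ tasks completes the proof.
\end{proof}

\end{document}
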